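\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\va}{\boldsymbol{a}}
\newcommand{\vg}{\boldsymbol{g}}
\newcommand{\vh}{\boldsymbol{h}}
\newcommand{\vu}{\boldsymbol{u}}
\newcommand{\vw}{\boldsymbol{w}}
\newcommand{\vx}{\boldsymbol{x}}
\newcommand{\vz}{\boldsymbol{z}}
\newcommand{\bups}{\boldsymbol{\upsilon}}
\newcommand{\bphi}{\boldsymbol{\varphi}}

\begin{document}

\title{\bf A Short Proof of the Sample Complexity Bound\\ for Convex Pruning of Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Net-Trim sparsifies a trained ReLU network by minimizing the $\ell_1$ norm of the weights while keeping the responses of each layer. Aghasi, Abdi and Romberg proved that it recovers an $s$-sparse neuron with $N$ inputs from $\mathcal{O}(s\log(eN/s))$ subgaussian samples, which need be neither centered nor isotropic. We give a short, self-contained proof of their theorem, with a slightly better dependence on the input distribution. The main step is an inequality stating that clipping the terms of a random sum at zero reduces the exponential moment of its maximum by a fixed factor per term. Its proof takes a few lines, and it replaces the small-ball method. The mean of the inputs is handled by a choice of sign. We use no contraction principle, concentration theorem, covering argument or chaining.
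\end{abstract}

\textbf{Keywords:} Network Pruning, Sparse Recovery, Sample Complexity, Non-Centered Measurements, Comparison Inequalities

\section{Introduction}

Trained neural networks often have many more connections than they need to produce their internal features. Net-Trim \cite{AANR,AAR} removes connections after training, by convex programming. For a neuron with inputs $\vx_1,\ldots,\vx_P\in\R^N$ and recorded responses $y_1,\ldots,y_P$, its exact version solves
\begin{equation}\label{eq:nettrim}
\operatorname*{minimize}_{\vw}~\|\vw\|_1\quad\text{subject to}\quad \mathtt{ReLU}(\vx_p^\top\vw)=y_p,\qquad p=1,\ldots,P.
\end{equation}
The main theorem of Aghasi, Abdi and Romberg \cite[Theorem 4]{AAR} concerns independent subgaussian inputs. If an $s$-sparse vector reproduces the responses, then \eqref{eq:nettrim} finds it with high probability once $P$ is of order $s\log(eN/s)$. The inputs of a hidden layer can have a very large mean, so it matters that the constant in this theorem involves only centered statistics.

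In this paper we prove the theorem directly. If recovery fails, some nearly sparse direction has a nonnegative inner product with each of $P$ independent centered vectors. We bound the probability of this event by an exponential moment of the \emph{sum} of those vectors. What is left is a routine calculation for a single subgaussian vector.

\paragraph{Contributions and relations to previous work}
A bound of order $s\log N$ for Gaussian inputs was obtained in \cite{AANR} from a dual certificate. The proof of the general theorem in \cite{AAR} lifts the program to $\R^{N+1}$ to absorb the mean. It then applies Mendelson's small-ball inequality \cite{Men,Tro}, which rests on symmetrization, the contraction principle and the bounded differences inequality. The resulting terms are estimated by a Paley--Zygmund argument, the majorizing measure comparison between subgaussian and Gaussian widths, and the Gaussian width of the $\ell_1$ descent cone.

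We know of no later proof written for this theorem, but other routes can be assembled from the compressed sensing literature. One can first remove the mean by subtracting samples in pairs, as Shadmi, Jung and Caire do \cite[Theorem 4]{SJC}, and then use one of the following arguments.
\begin{itemize}
\item[--] Dirksen, Lecu\'e and Rauhut \cite[Corollary 5.2]{DLR} keep the small-ball inequality and estimate the width by covering numbers and Dudley's integral.
\item[--] Lecu\'e and Mendelson \cite{LM} prove a uniform lower bound on sparse vectors by VC theory. They extend it to nearly sparse vectors by Maurey's method, following Oliveira \cite{Oli}, and separately bound the column norms.
\item[--] Baraniuk, Davenport, DeVore and Wakin \cite{BDDW} combine two-sided concentration with nets of sparse vectors. A further argument passes from sparse vectors to descent directions, and here it must be adapted to a general covariance.
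\item[--] Plan and Vershynin \cite{PV} (see also \cite[\S5 and \S8]{Ver15}) control sums of absolute values by symmetrization and contraction, after which a width remains to be estimated.
\end{itemize}
The last argument is the closest to ours. Applied to exponential moments, symmetrization and contraction give a relative of Lemma~\ref{lem:clip} below, with random signs and an extra factor in the exponent.

Our contribution is Lemma~\ref{lem:clip} and its direct proof, which uses one maximizer and Jensen's inequality. This one step gives both the uniformity over directions and the exponential probability bound. Because the lemma is one-sided, it also makes lifting and pairing unnecessary. Changing one summand at a time is an old device, familiar from Lindeberg's method and from the proof of the contraction principle \cite[Theorem 4.12]{LT}. The other ingredients are standard: the inequalities for $\ell_1$ descent directions \cite{RV,DLR}, the subgaussian moment generating function bound \cite{Ver12}, and the Gaussian linearization of a squared norm \cite{HKZ}. We prove these as well, so the argument relies on none of the cited results.

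\paragraph{Notation}
Vectors are in boldface, $\|\cdot\|$ is the Euclidean norm, and $\mathbb{S}^{N-1}$ is the unit sphere of $\R^N$. The restriction of $\vz$ to an index set $J$ is $\vz_J$. We write $x^+=\mathtt{ReLU}(x)=\max(x,0)$. Logarithms are natural, and $\gtrsim$ hides an absolute constant.

\paragraph{Outline.}
Section~\ref{sec:model} describes the model. Section~\ref{sec:main} states the theorem and the clipping inequality. Section~\ref{sec:remarks} contains remarks, and Section~\ref{sec:proofs} contains the proofs.

\section{Neuron Model and the Pruning Program}\label{sec:model}

Fix the trained weights $\vw_0\in\R^N$. Let $\vx_1,\ldots,\vx_P$ be independent copies of a random vector $\vx\in\R^N$, and let $y_p=(\vx_p^\top\vw_0)^+$. With $\Omega=\{p:\vx_p^\top\vw_0>0\}$, program \eqref{eq:nettrim} is the convex program
\begin{equation}\label{eq:program}
\operatorname*{minimize}_{\vw}~\|\vw\|_1\quad\text{subject to}\quad
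\begin{cases}\vx_p^\top\vw=y_p,&p\in\Omega,\\ \vx_p^\top\vw\le 0,&p\notin\Omega.\end{cases}
\end{equation}
Exact pruning of a layer consists of one such program per neuron. Following \cite{AAR}, define the \emph{virtual input} and its centered version by
\[
\bups=\vx\,1_{\vx^\top\vw_0>0},\qquad \bphi=\bups-\E\bups .
\]
The copies corresponding to $\vx_p$ are denoted by $\bups_p$ and $\bphi_p$. The equality constraints in \eqref{eq:program} show that the difference of two feasible points is orthogonal to every $\bups_p$.

\section{Sample Complexity Bounds Using a Clipping Inequality}\label{sec:main}

We use the same subgaussian norm as \cite{AAR}.

\begin{definition}[subgaussian norm]
A random vector $\va\in\R^N$ is subgaussian if
\[
\|\va\|_{\psi_2}=\sup_{\vu\in\mathbb{S}^{N-1}}\;\sup_{q\ge1}\;q^{-1/2}\left(\E|\va^\top\vu|^q\right)^{1/q}<\infty .
\]
\end{definition}

If $\vx$ is subgaussian, then so are $\bups$ and $\bphi$, because $|\bups^\top\vu|\le|\vx^\top\vu|$. Set
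\[
K=\|\bphi\|_{\psi_2},\qquad \lambda=\lambda_{\min}(\operatorname{cov}(\bups)),\qquad \kappa=K^2/\lambda .
\]
We assume $\lambda>0$, since otherwise the bound in \cite{AAR} is vacuous.

\begin{theorem}\label{th:main}
Let $\vx$ be subgaussian. Fix $s\in\{1,\ldots,N\}$, $\beta\ge1/2$ and $t\ge0$, and suppose that
\begin{equation}\label{eq:P}
P\ge 10^5\,D\left(s\log\frac Ns+s+t\right),\qquad\text{where}\quad D=(1+\beta)\,\kappa^{2+1/\beta}.
\end{equation}
Then, with probability exceeding $1-e^{-t}$, every $s$-sparse vector $\vw^*$ that satisfies $(\vx_p^\top\vw^*)^+=y_p$ for all $p$ is the unique solution of \eqref{eq:program}.
\end{theorem}

Theorem 4 of \cite{AAR} asserts recovery with probability exceeding $1-e^{-ct}$ when
\[
P\gtrsim C_{\beta,\upsilon}\left(s\log\frac Ns+s+1+t\right),\qquad C_{\beta,\upsilon}=(1+\beta)^2\kappa^{3+1/\beta}.
\]
Taking $q=2$ in the definition of $K$ gives $\kappa\ge1/2$, so $C_{\beta,\upsilon}=(1+\beta)\kappa D\ge\frac34D$. Theorem~\ref{th:main} therefore contains that result for all $\beta\ge1/2$ and $t\ge0$, with $c=1$, and saves a factor of order $(1+\beta)\kappa$. The vector $\vw^*$ may depend on the samples. We have not optimized the numerical constant.

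The proof rests on the following inequality.

\begin{lemma}[clipping inequality]\label{lem:clip}
Let $T\subset\R^N$ be nonempty and compact, and let $\va_1,\ldots,\va_P$ be independent random vectors. Suppose that $\E(\va_p^\top\vh)^+\ge m\ge0$ for all $p$ and all $\vh\in T$. Then
\begin{equation}\label{eq:clip}
\E\max_{\vh\in T}\exp\Big(\sum_{p=1}^P\min(\va_p^\top\vh,0)\Big)\le e^{-Pm}\;\E\max_{\vh\in T}\exp\Big(\sum_{p=1}^P\va_p^\top\vh\Big).
\end{equation}
\end{lemma}

The maximum on the left equals one exactly when some $\vh\in T$ has $\va_p^\top\vh\ge0$ for all $p$. So the right side of \eqref{eq:clip} bounds the probability that $P$ random half-spaces have a common point in $T$. When $T$ is a single point, the lemma follows from Chebyshev's association inequality and Jensen's inequality. Its content is that the factor $e^{-Pm}$ survives the maximum over $T$.

\section{Concluding Remarks}\label{sec:remarks}

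Lemma~\ref{lem:clip} requires no symmetry, isotropy or tail assumption, and $T$ is an arbitrary compact set. Sparsity enters only through the choice of $T$ and the estimate of the right side of \eqref{eq:clip}. These are the two steps to change for the other regularizers proposed in \cite{AAR}.

The choice $\beta=\log(4\kappa)$ makes $D$ of order $\kappa^2\log(4\kappa)$. We do not claim that this dependence on $\kappa$ is optimal. For a layer of $M$ neurons, a union bound gives simultaneous recovery if we use the largest of their constants $D$ and replace $t$ by $t+\log M$ in \eqref{eq:P}.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{th:main}}

Write $d=s\log(N/s)+s$, and consider the deterministic, nonempty, compact set
\[
T=\left\{\vh\in\mathbb{S}^{N-1}:~\|\vh\|_1\le2\sqrt s,~~(\E\bups)^\top\vh\le0\right\}.
\]
Suppose that a feasible $\vw^*$ with support $I$, $|I|\le s$, is not the unique solution of \eqref{eq:program}. Then there is $\vh\ne\boldsymbol 0$ such that $\vw^*+\vh$ is feasible and
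\[
\|\vw^*\|_1\ge\|\vw^*+\vh\|_1\ge\|\vw^*\|_1-\|\vh_I\|_1+\|\vh_{I^c}\|_1 .
\]
Hence $\|\vh\|_1\le2\|\vh_I\|_1\le2\sqrt s\,\|\vh\|$, and $\bups_p^\top\vh=0$ for all $p$. Both properties are unchanged if we rescale $\vh$ or reverse its sign, so we may take $\vh\in T$. Then $\bphi_p^\top\vh=-(\E\bups)^\top\vh\ge0$. Failure therefore implies the event
\[
\mathcal{F}=\left\{\text{some }\vh\in T\text{ satisfies }\bphi_p^\top\vh\ge0\text{ for all }p\right\}.
\]
To bound $\mathbb{P}(\mathcal{F})$ by Lemma~\ref{lem:clip}, we estimate the two factors on the right side of \eqref{eq:clip}.

\subsubsection{Bounding the Mean of the Positive Part}

Let $Z=\bphi^\top\vh$ with $\|\vh\|=1$, and let $q=2+2\beta$. H\"older's inequality gives
\[
\lambda^{1+2\beta}\le(\E Z^2)^{1+2\beta}\le(\E|Z|)^{2\beta}\;\E|Z|^{q}\le(\E|Z|)^{2\beta}\,(qK^2)^{1+\beta}.
\]
Thus $(\E|Z|)^2\ge K^2/(q^{1+1/\beta}\kappa^{2+1/\beta})\ge K^2/(18D)$, where we used $2+2\beta\le9^\beta$ for $\beta\ge1/2$. Since $Z$ is centered,
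\begin{equation}\label{eq:mu}
\E(\bphi^\top\vh)^+=\tfrac12\,\E|Z|\ge\mu,\qquad\text{where}\quad\mu=K/\sqrt{72D}.
\end{equation}

\subsubsection{Bounding the Exponential Moment}

Let $\bphi'$ be an independent copy of $\bphi$, and let $\vu\in\R^N$. By Jensen's inequality, the symmetry of $\bphi-\bphi'$, and the bounds $\|\bphi-\bphi'\|_{\psi_2}\le2K$ and $(2k)!\ge k^k\,k!$,
\[
\E e^{\vu^\top\bphi}\le\E\cosh\big(\vu^\top(\bphi-\bphi')\big)\le1+\sum_{k\ge1}\frac{(8kK^2\|\vu\|^2)^k}{(2k)!}\le e^{8K^2\|\vu\|^2}.
\]
So $\vz=\sum_p\bphi_p$ satisfies $\E e^{\vu^\top\vz}\le e^{\sigma^2\|\vu\|^2/2}$ with $\sigma^2=16K^2P$. For a fixed set $J$ of $s$ indices and an independent standard Gaussian vector $\vg\in\R^s$, integrating in both orders gives
\begin{equation}\label{eq:gauss}
\E\exp\Big(\frac{\|\vz_J\|^2}{4\sigma^2}\Big)=\E\exp\Big(\frac{\vg^\top\vz_J}{\sqrt2\,\sigma}\Big)\le\E e^{\|\vg\|^2/4}=2^{s/2}.
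\end{equation}
Now let $L$ index the $s$ entries of $\vz$ of largest magnitude. Every other entry has magnitude at most $\|\vz_L\|/\sqrt s$. Hence, for $\vh\in T$ and $\theta>0$,
\[
\theta\,\vz^\top\vh\le\theta\|\vz_L\|\Big(\|\vh\|+\frac{\|\vh\|_1}{\sqrt s}\Big)\le3\theta\|\vz_L\|\le9\sigma^2\theta^2+\frac{\|\vz_L\|^2}{4\sigma^2}.
\]
Summing \eqref{eq:gauss} over the $\binom Ns\le e^d$ possible values of $L$, and using $2^{s/2}<e^d$, we obtain
\begin{equation}\label{eq:mgf}
\E\max_{\vh\in T}e^{\theta\vz^\top\vh}<\exp\left(2d+144K^2P\theta^2\right).
\end{equation}

\subsubsection{Combining the Bounds}

By \eqref{eq:mu}, Lemma~\ref{lem:clip} applies with $\va_p=\theta\bphi_p$ and $m=\theta\mu$. The maximum on the left side of \eqref{eq:clip} equals one on $\mathcal{F}$. Using \eqref{eq:mgf} with $\theta=\mu/(288K^2)$, and then \eqref{eq:P}, we conclude that
\[
\mathbb{P}(\mathcal{F})<\exp\left(2d+144K^2P\theta^2-P\theta\mu\right)=\exp\Big(2d-\frac{P}{576\cdot72\,D}\Big)\le e^{-t}.\qquad\square
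\]

\subsection{Proof of Lemma \ref{lem:clip}}

Starting from the left side of \eqref{eq:clip}, replace $\min(\va_p^\top\vh,0)$ by $\va_p^\top\vh$ for one index $p$ at a time. It suffices to show that each replacement multiplies the expectation by at least $e^m$.

Condition on all the vectors other than $\va_p$. By independence, this does not change the law of $\va_p$. The other summands, clipped or not, add up to a fixed continuous function $f$ on $T$. We must show that $\E e^V\ge e^m\,\E e^U$, where
\[
U=\max_{\vh\in T}\big[f(\vh)+\min(\va_p^\top\vh,0)\big],\qquad V=\max_{\vh\in T}\big[f(\vh)+\va_p^\top\vh\big].
\]
Let $\vh_0$ maximize $f$. After subtracting a constant from $f$, we may assume $f(\vh_0)=0$. Then
\[
U\le\min(V,0)\qquad\text{and}\qquad V\ge\va_p^\top\vh_0 .
\]
Since $\vh_0$ does not depend on $\va_p$, the second inequality gives $\E V^+\ge m$. The identity $e^V=e^{\min(V,0)}+e^{V^+}-1$ and Jensen's inequality now yield
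\[
\E e^V\ge\E e^U+e^m-1\ge e^m\,\E e^U,
\]
where the last step uses $\E e^U\le1$ and $m\ge0$. $\square$

\end{document}
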